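# What Graph Does a Shared Mask Learn in Latent Additive Noise Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2024) learn a latent causal graph with a variational autoencoder whose prior and encoder share one sparse mask. On human poses, the learned edges run along the limbs. We ask which graph this objective selects at its global optimum. We work with unlimited data, low observation noise, a weak sparsity penalty, and any compact model class containing the truth. For a generic mixing function, the selected graph is complete, whatever the causal graph is. For a family of structured mixing functions and independent latent variables, it is a sparsest directed acyclic graph (DAG) compatible with the Gram matrix of the mixing Jacobian. Every DAG arises in this way, up to Markov equivalence. In particular, on a planar articulated body whose joints move independently, the objective returns the ancestor graph of the skeleton, again up to Markov equivalence. We also give models in which no penalty weight recovers the causal graph. The lower bounds cover all nonlinear reparametrizations of the latent space that preserve the additive noise form.

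## 1 Introduction

Identifiability results in causal representation learning describe the latent models that match a family of observed distributions (Khemakhem et al., 2020; Liu et al., 2024; Ng et al., 2025). In practice, a graph is often obtained by maximizing a penalized evidence lower bound (ELBO) and reading off a mask. The ELBO measures the fit to the observed distributions only when the encoder can represent the posterior.

Liu et al. (2024) use one mask per environment to specify the parents of each latent variable in both the prior and the encoder. They argue for consistency when the encoder has enough capacity and the penalty is small. On motion-capture keypoints they find edges from shoulder to wrist and from elbow to wrist, which they relate to motor control.

**Remaining Challenges.** Deleting an edge from a shared mask also reduces the capacity of the encoder. An edge may therefore be kept because the posterior needs it, even if no causal mechanism does. It is known that a *fixed* encoder structure constrains the Jacobian of the decoder (Kumar & Poole, 2020; Reizinger et al., 2022). This does not determine which graph is *learned*, because the learner also chooses the latent coordinates. It can mix variables or absorb mechanisms into the decoder, and these operations change both the prior and the posterior. Appendix B discusses related work.

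**Contributions.** We solve this joint selection problem for generic mixing functions (Theorem 3.3) and for a structured family that includes articulated bodies (Theorems 3.5 and 3.8). In both cases the mixing function dictates the answer. We then show that tuning the penalty does not remove the problem (Corollary 3.11). To our knowledge, these are the first characterizations of the globally optimal graph under a shared mask.

## 2 Latent Additive Noise Models with a Shared Mask

**Data Generation Process.** Let $\mathcal U$ be a finite set of environments, and let $d\ge \ell\ge2$. In environment $u$,

$$
z_i=g_i^u(\mathrm{pa}_i)+n_i\quad(1\le i\le \ell),\qquad x=f(z)+\sigma\varepsilon . \tag{1}
$$

The $n_i$ are independent nondegenerate Gaussians whose parameters may depend on $u$. The mechanisms $g_i^u$ are smooth and share a causal order. The map $f:\mathbb R^\ell\to\mathbb R^d$ is a smooth embedding, and $\varepsilon\sim\mathcal N(0,I)$ is independent of $z$. The observation noise makes a Gaussian decoder correctly specified. We write $p_u$ and $p_u^\sigma$ for the densities of $z$ and $x$.

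We use one regularity condition.

- **(A1)** The mechanisms grow at most polynomially. Moreover $f=F\circ\psi$, where $\psi$ is a Lipschitz diffeomorphism from $\mathbb R^\ell$ onto an open set $\Omega\subset\mathbb R^\ell$ and $F$ is smooth and bi-Lipschitz on $\Omega$. In every environment, $\psi(z)$ has a density in $L^{1+\kappa}$ for some $\kappa>0$.

If $f$ is bi-Lipschitz, one can take $\psi$ to be the identity, and the density condition is automatic.

**Learning Objective.** A *candidate* $\mathsf c$ consists of a smooth embedding $\hat f$ and, for each $u$, a mask $G_u$ and a prior $\hat p_u$. The mask is a DAG compatible with the order $1,\dots,\ell$. The prior is a smooth Gaussian additive noise model over $G_u$. The encoder uses the same parents:

$$
q(\hat z\mid x,u)=\prod_i\mathcal N\big(\hat z_i;\ m_i(\hat z_{\mathrm{pa}(i)},x,u),\ v_i(\hat z_{\mathrm{pa}(i)},x,u)\big). \tag{2}
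$$

The functions $m_i$ and $v_i>0$ are arbitrary measurable functions. With $|G_u|$ the number of edges, define

$$
R^u_\sigma(\mathsf c)=\inf_q D_{\rm KL}\Big(p_u^\sigma(x)\,q(\hat z\mid x,u)\ \Big\|\ \hat p_u(\hat z)\,\mathcal N(x;\hat f(\hat z),\sigma^2I)\Big),
$$

$$
L(\mathsf c)=\sum_u\big(R^u_\sigma(\mathsf c)+\gamma|G_u|\big). \tag{3}
$$

Up to a constant, $-L$ is the population objective of Liu et al. with binary masks and an additive noise prior, after optimizing the encoder.

**Model Class and Regime.** We minimize $L$ over a *compact* class $\mathcal C$ of candidates. This means that every sequence in $\mathcal C$ has a subsequence with constant masks that converges to a member of $\mathcal C$. Convergence is locally uniform for the priors, the decoders, and the first derivatives of the decoders. A smooth architecture of embeddings and priors, with weights in a compact set, is an example.

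A *solution* is a candidate in $\mathcal C$ with $L\le\inf_{\mathcal C}L+\gamma/2$. Every global minimizer is a solution. A statement holds *for weak penalty and low noise* if there is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0)$, it holds for all sufficiently small $\sigma>0$.

## 3 Graphs Selected by the Objective

Section 3.1 reduces the selection problem to a geometric one. Sections 3.2–3.4 solve that problem, and Section 3.5 treats arbitrary penalty weights.

### 3.1 Reduction to Exact Candidates

**Definition 3.1.** Let $M_f=J_f^\top J_f$, where $J_f$ is the Jacobian of $f$. A DAG $H$, with any vertex order, is a *Gram graph* of $f$ if $\mathcal N(0,M_f(z)^{-1})$ factorizes over $H$ for every $z$. Let $e(f)$ be the least number of edges in a Gram graph.

A candidate is *exact in $u$* if $\hat f_\#\hat p_u=f_\#p_u$ and $G_u$ is a Gram graph of $\hat f$. It is *exact* if this holds for all $u$.

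Every complete DAG is a Gram graph. Componentwise changes of coordinates preserve Gram graphs.

If $H$ contains the causal graph of every environment, the *true model with mask $H$* is the candidate given by $f$, the $p_u$, and $G_u=H$. Its variables are listed in an order compatible with $H$.

**Theorem 3.2.** *Assume (A1). Let $H$ be a Gram graph of $f$ containing every causal graph, and let $\mathcal C$ contain the true model with mask $H$. For weak penalty and low noise, every solution has the same masks as some exact candidate, and satisfies $\sum_u|G_u|\le|\mathcal U|\,|H|$.*

**Proof sketch.** At scale $\sigma$, the posterior approaches a Gaussian with precision $M_{\hat f}$. The prior disappears from this limit. Compactness gives a positive lower bound on the loss for all masks that no exact candidate has. See Appendix D.

### 3.2 Generic Mixing Functions

Fix a reference environment $0$ and put $\Lambda=(\log(p_u/p_0))_{u\ne0}$.

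- **(A2)** The Jacobian of $\Lambda$ has rank $\ell$ at some point $z^\circ$.

At a fixed point, $\nabla\log p_u$ is an invertible affine function of the noise means in environment $u$. Hence, with at least $\ell+1$ environments, (A2) holds for almost all noise means, whatever the mechanisms and variances are.

**Theorem 3.3.** *Assume (A2) and polynomial growth of the mechanisms. Let $f_0$ be smooth and bi-Lipschitz. Let $\chi$ be smooth, compactly supported, and equal to $1$ near $z^\circ$. For Lebesgue-almost every sufficiently small polynomial map $P$ of degree at most $3\ell^2+1$, the mixing function $f=f_0+\chi P$ has the following properties.*

*(a) All masks of all exact candidates are complete.*

*(b) If $\mathcal C$ contains the true model with a complete mask, then for weak penalty and low noise all masks of all solutions are complete.*

**Proof sketch.** The coordinate changes that preserve the fit are described by finitely many functions of $\ell-1$ variables. A missing edge imposes a differential equation in $\ell$ variables. A count of Taylor coefficients shows that the former cannot accommodate the latter for generic $f$. See Appendix E.

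**Remark 3.4 (Removed Causal Influences Are Not Detected).** Condition (iii) of Liu et al. provides environments in which the influences on a node vanish. Theorem 3.3 gives complete masks in those environments too.

### 3.3 Structured Mixing Functions

We next consider bounded quantities, such as joint angles, observed through a structured map.

- **(A3)** In environment $0$, $z\sim\mathcal N(0,I)$. For each $k$ there are two environments with $z\sim\mathcal N(\mu e_k,I+\tau e_ke_k^\top)$, where $\tau>-1$, and their two pairs $(\mu,\tau)$ are linearly independent.
- **(A4)** We have $f=F\circ\psi$ with $\psi_k(z_k)=\alpha_k+\beta_k\Phi(z_k)$, where $\beta_k>0$ and $\Phi$ is the standard normal distribution function. On the box $\Omega=\psi(\mathbb R^\ell)$, the map $F$ is smooth and bi-Lipschitz, and $M_F$ is a positive scalar function times a matrix of trigonometric polynomials.

The $2\ell+1$ environments in (A3) satisfy conditions (ii) and (iii) of Liu et al. The map $\psi$ is a post-nonlinear distortion in their sense. It makes $\theta=\psi(z)$ uniform on $\Omega$ in environment $0$.

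**Theorem 3.5.** *Assume (A3) and (A4).*

*(a) Suppose a candidate is exact in the environments of (A3) and in $u$. Then $|G_u|\ge e(f)$. If equality holds, $G_u$ is isomorphic to a sparsest Gram graph of $f$.*

*(b) Suppose the $z_i$ are independent Gaussians in every environment, and $\mathcal C$ contains the true model with a sparsest Gram graph as its mask. For weak penalty and low noise, every mask of every solution is isomorphic to a sparsest Gram graph of $f$.*

**Proof sketch.** Every exact fit differs from the truth by an orthogonal map followed by a triangular map. Borel's theorem on exponentials then lets us vary the derivatives $\psi_k'$ as free parameters. Finally, an elimination argument replaces the change of coordinates by a permutation without adding edges. See Appendix F.

**Corollary 3.6.** *For every DAG $H$ there is a linear map $F$, arbitrarily close to the identity, such that every selected mask in Theorem 3.5(b) is Markov equivalent to $H$ after relabelling.*

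The causal graph in this corollary is empty, and the latent distributions do not depend on $H$.

**Remark 3.7 (Competing Representations).** We do not use the identifiability theorem of Liu et al. Under (A3), any rotation $Qz$ is a linear Gaussian additive noise model in each of these environments, with no edges in environment $0$. Their rank condition also persists for $Q$ near $I$. Their conditions, as stated, therefore do not exclude these competitors. Our proof handles them, together with all absorptions of invariant mechanisms into the decoder.

### 3.4 Application to Articulated Bodies

Let the bones $1,\dots,\ell$ of a planar body form a rooted forest. Write $a\prec b$ when $a$ is a strict ancestor of $b$. Bone $k$ has length $r_k>0$ and joint angle $\theta_k$ relative to its parent $k^-$. Its endpoint is

$$
x_k=x_{k^-}+r_k\exp\Big(\mathrm i\sum_{j\preceq k}\theta_j\Big)\in\mathbb C, \tag{4}
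$$

where root bones start at fixed points. Let $F(\theta)=(x_1,\dots,x_\ell)$, and take joint ranges $\beta_k<2\pi$. The *ancestor graph* has an edge $a\to b$ exactly when $a\prec b$.

**Theorem 3.8.** *For every forest and all bone lengths, (A4) holds, and the sparsest Gram graphs are exactly the DAGs Markov equivalent to the ancestor graph. Consequently, in the setting of Theorem 3.5(b), every selected mask is Markov equivalent to the ancestor graph after relabelling.*

**Proof sketch.** Here $M_F$ is the joint-space inertia matrix for unit masses at the keypoints. The ancestor graph describes its standard sparse factorization. Explicit poses show that no other elimination order can save an edge. See Appendix G.

**Example 3.9.** For a straight limb with two unit bones, $M_F=\begin{pmatrix}5&2\\2&1\end{pmatrix}$. The closest product Gaussian is at divergence $\frac12\log5\approx0.80$ nats from the limiting posterior. This cost is present even though the two joints are independent.

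**Remark 3.10 (Inspecting the Prior Does Not Suffice).** One might discard edges that the fitted prior does not use. Consider, however, a body made of separate two-bone limbs, and rotate the two latent variables of each limb by $\pi/4$. The result is exact with one edge per limb. By Lemma C.1, applied in the rotated coordinates, it is a solution in Theorem 3.5(b) whenever it belongs to $\mathcal C$. Its prior uses each edge with a weight that changes across environments and vanishes in environment $0$.

### 3.5 Extension to Arbitrary Penalty Weights

Assume (A3) and (A4), with $e(f)\ge1$. In all further environments, let

$$
z_i=\lambda g_i^u(\mathrm{pa}_i)+n_i,\qquad n\sim\mathcal N(0,I),
$$

with bounded smooth $g_i^u$. Let $G_u^\circ$ be the causal graphs for $\lambda\ne0$. Let $\mathsf c^*$ be the true model for $\lambda=0$ with a sparsest Gram graph as its mask.

**Corollary 3.11.** *Suppose $\sum_u|G_u^\circ|\ge|\mathcal U|\,e(f)$, and fix a compact class containing $\mathsf c^*$. There is $\epsilon>0$ such that, for each sufficiently small $\lambda\neq0$ and all sufficiently small $\sigma$, every candidate $\mathsf c$ in the class whose masks are isomorphic to the causal graphs satisfies*

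$$
L(\mathsf c)\ge L(\mathsf c^*)+\epsilon\qquad\text{for all }\gamma\ge0 .
$$

The class may contain the true models for all $|\lambda|\le1$. For an example, take a two-bone limb and one separate bone, with a causal chain in seven further environments. The proof is in Appendix H.

## 4 Learning with a Separate Encoder Graph

These failures come from sharing the mask. Suppose the encoder in (2) may use all earlier variables, and only the prior is masked. Every Gram matrix is compatible with this encoder.

The proof of Theorem 3.2 then applies to the true model with its own causal graphs, provided it belongs to $\mathcal C$. For weak penalty and low noise, every solution has the masks of a model that matches the noiseless distributions, and has no more edges in total than the truth. This is the situation that identifiability theory addresses. With the independent joints of Theorem 3.8, every solution now has empty masks.

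## 5 Conclusion

At low noise, a mask shared by prior and encoder must describe the geometry of the decoder as well as the causal mechanisms. We determined its optimal value over all competing representations in two settings. Generic mixing gives a complete graph, and an articulated body with independent joints gives the ancestor graph of its skeleton. Anatomically plausible edges from such an objective are therefore not, on their own, evidence of causal influence.

## References

- Allen, C. (2024). Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559.
- Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Mathematica* 20.
- DeTurck, D. and Yang, D. (1984). Existence of elastic deformations with prescribed principal strains and triply orthogonal systems. *Duke Mathematical Journal* 51.
- Featherstone, R. (2005). Efficient factorization of the joint-space inertia matrix for branched kinematic trees. *International Journal of Robotics Research* 24.
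- He, J., Gong, Y., Marino, J., Mori, G. and Lehrmann, A. (2019). Variational autoencoders with jointly optimized latent dependency structure. *ICLR*.
- Khemakhem, I., Kingma, D., Monti, R. and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.
- Kumar, A. and Poole, B. (2020). On implicit regularization in β-VAEs. *ICML*. arXiv:2002.00041.
- Lauritzen, S. (2024). Total variation convergence preserves conditional independence. *Statistics & Probability Letters*.
- Liu, Y., Zhang, Z., Gong, D., Gao, E., Huang, B., Gong, M., van den Hengel, A., Zhang, K. and Shi, J. Q. (2024). Towards identifiable latent additive noise models. arXiv:2403.15711.
- Ng, I., Xie, S., Dong, X., Spirtes, P. and Zhang, K. (2025). Causal representation learning from general environments under nonparametric mixing. *AISTATS*. arXiv:2604.23800.
- Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.
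- Reizinger, P. et al. (2022). Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*. arXiv:2206.02416.
- Rolínek, M., Zietlow, D. and Martius, G. (2019). Variational autoencoders pursue PCA directions (by accident). *CVPR*.
- Rolland, P. et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.
- Sorrenson, P., Rother, C. and Köthe, U. (2020). Disentanglement by nonlinear ICA with general incompressible-flow networks. *ICLR*.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Webb, S. et al. (2018). Faithful inversion of generative models for effective amortized inference. *NeurIPS*.

# Appendix

## A Limitations and Discussions

Our results concern population optima over a fixed compact class. The thresholds for $\gamma$ and $\sigma$ come from compactness and are not explicit. We make no claim about classes that grow as $\sigma\to0$.

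We ran no experiments. Theorem 3.8 does not show that the particular edges reported by Liu et al. are spurious. It shows that edges of that kind arise without causal relations.

Their implementation uses real-valued masks and lets prior variances depend on parents. Our weak-penalty lower bounds on edge counts apply to the supports of real-valued masks, because they use only that the penalty is nonnegative and finite. The matching upper bounds use the edge-count penalty. Theorems 3.2 and 3.3 hold with the same proofs for parent-dependent prior variances. The proof of Theorem 3.5 uses additive noise.

## B Related Work

**Encoder structure and decoder geometry.** Rolínek et al. (2019) relate diagonal encoders to orthogonal Jacobian columns. Reizinger et al. (2022) prove the corresponding low-noise limit of the ELBO, and Allen (2024) studies its consequences for disentanglement. The closest idea to ours is due to Kumar and Poole (2020). From a second-order approximation, they observe that a sparsity pattern in the encoder precision encourages the same pattern in $J^\top J$. Theorem 3.2 is a rigorous form of this principle for nonlinear encoders over DAGs. These works fix the encoder structure. Our main results determine the optimal structure when the graph, prior and decoder are all learned.

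**Graphs for inference.** It is classical that a posterior need not factorize like its prior. Webb et al. (2018) construct suitable inference graphs for a given generative graph. He et al. (2019) also learn latent dependency structure through a variational objective.

**Causal identifiability.** Ng et al. (2025) recover latent DAGs of additive noise models from sufficiently varied environments. Such results concern matching distributions and are compatible with ours. Selecting a sparsest compatible DAG is the principle studied by Raskutti and Uhler (2018). Theorem 3.5 shows that a shared mask applies this principle to $M_f$.

**Geometry and mechanics.** Every smooth metric in dimension at most three admits local orthogonal coordinates (DeTurck & Yang, 1984, for dimension three). Our lower bounds must therefore use the likelihood as well as the metric. Counting Taylor coefficients is a standard way to obstruct special coordinates. The ancestor-pattern factorization of an inertia matrix is due to Featherstone (2005).

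## C Definitions and Lemmas

A positive definite matrix $M$ is *Markov to* $H$ if $\mathcal N(0,M^{-1})$ factorizes over $H$. Write

$$
M_{ab\mid R}=M_{ab}-M_{aR}M_{RR}^{-1}M_{Rb}.
$$

This is the $M$-inner product of $e_a$ and $e_b$ after projecting out the coordinate subspace $\mathbb R^R$. For $a\ne b$, it vanishes exactly when $(M_{SS}^{-1})_{ab}=0$, where $S=R\cup\{a,b\}$. This is the vanishing of a minor of $M$.

Suppose $1,\dots,\ell$ is a topological order of $H$. Regressing each variable on its predecessors shows that $M$ is Markov to $H$ exactly when

$$
M_{ab\mid\{a+1,\dots,\ell\}}=0\qquad\text{for all } b<a \text{ with } b\notin\mathrm{pa}(a). \tag{5}
$$

**Lemma C.1.** *Suppose (A1) holds for both $p_u$ and $\hat p_u$, with the same $\psi$. If $\hat f=f$ and $G_u$ is a Gram graph of $f$, then*

$$
\limsup_{\sigma\to0}R_\sigma^u\le D_{\rm KL}(p_u\|\hat p_u).
$$

*Proof.* Let $\Gamma_\sigma(x)$ be the infimum of $D_{\rm KL}(q\,\|\,\hat p_u(\cdot\mid x))$ over nondegenerate Gaussians $q$ that factorize over $G_u$. These Gaussians have the form (2). The divergence is continuous in their parameters, so a countable family suffices and near-optimal choices can be made measurably. The chain rule and data processing give

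$$
R_\sigma^u\le D_{\rm KL}(p_u\|\hat p_u)+\mathbb E\,\Gamma_\sigma(x).
$$

Write $x=f(z)+\sigma\varepsilon$ and $w=(\hat z-z)/\sigma$. The posterior density of $w$ is proportional to

$$
k_\sigma(w)=\hat p_u(z+\sigma w)\exp\Big(-\tfrac12\Big|\varepsilon-\frac{f(z+\sigma w)-f(z)}{\sigma}\Big|^2\Big).
$$

For any Gaussian law $q$ of $w$ that factorizes over $G_u$,

$$
\Gamma_\sigma(x)\le\log\int k_\sigma-\mathbb E_q\log k_\sigma+\mathbb E_q\log q. \tag{6}
$$

By (A1), $|\log k_\sigma(w)|\le C(1+|z|+|w|+|\varepsilon|)^C$ for $\sigma\le1$.

*Pointwise convergence.* Fix $z$ and $\varepsilon$. Then $k_\sigma\to k_0$, where $k_0(w)=\hat p_u(z)e^{-|\varepsilon-J_f(z)w|^2/2}$. On $|\sigma w|\le1$ we have $|f(z+\sigma w)-f(z)|\ge c\sigma|w|$, so dominated convergence applies. On the complement this distance is at least some $c>0$, because $f$ is an embedding. For small $\sigma$, that region contributes at most $\sigma^{-\ell}e^{-(c/\sigma-|\varepsilon|)^2/2}$ to the integral. Thus $\int k_\sigma\to\int k_0$. The Gaussian $q\propto k_0$ has precision $M_f(z)$ and is allowed in (6). Hence $\Gamma_\sigma(x)\to0$.

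*Uniform integrability.* Take $q=\mathcal N(0,I)$ in (6). Since $z$ has all moments, only $\log^+\int k_\sigma$ needs a bound. Let $\rho$ and $\hat\rho$ be the densities of $\psi(z)$ under $p_u$ and $\hat p_u$. Use $|a-b|^2\ge|b|^2/2-|a|^2$ and the bi-Lipschitz property of $F$ to obtain

$$
\int k_\sigma\le Ce^{|\varepsilon|^2/2}(\hat\rho*\varphi_\sigma)(\psi(z)),
$$

where $\varphi_\sigma$ is a Gaussian probability density. Choose $\kappa$ small enough for both densities. The inequalities of Hölder and Young give

$$
\mathbb E\big[(\hat\rho*\varphi_\sigma)(\psi(z))^\kappa\big]\le\|\rho\|_{1+\kappa}\|\hat\rho\|_{1+\kappa}^\kappa .
$$

So $\Gamma_\sigma(x)$ is bounded in $L^2$, and its expectation tends to zero. ∎

**Lemma C.2.** *If $\sigma_n\to0$, $\mathsf c_n\to\mathsf c$ with constant masks, and $R^u_{\sigma_n}(\mathsf c_n)\to0$, then $\mathsf c$ is exact in $u$.*

*Proof.* We omit $u$. Choose encoders $q_n$ whose divergences tend to zero. By Pinsker's inequality, the total variation distance between the two joint laws tends to zero.

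Their $x$-marginals converge weakly to $f_\#p$ and $\hat f_\#\hat p$, respectively. For the second limit we use $\hat p_n\to\hat p$ in $L^1$, which follows from Scheffé's lemma. The two limits therefore agree. We also have

$$
\mathbb E\,\mathrm{TV}\big(q_n(\cdot\mid x),\hat p_n(\cdot\mid x)\big)\to0
$$

when $x=\hat f_n(\zeta)+\sigma_n\varepsilon$ and $\zeta\sim\hat p_n$.

Let $B$ be a closed ball. Conditioning the posterior on $B$ changes it by $\hat p_n(B^c)$ in expected total variation. By $C^1$ convergence, the $\hat f_n$ are uniformly bi-Lipschitz on $B$ for large $n$. Fix $\varepsilon$ and an interior point $\zeta$ of $B$. Under the conditioned posterior, dominated convergence shows that the law of $w=(\hat z-\zeta)/\sigma_n$ converges in total variation to a Gaussian $\nu_{\zeta,\varepsilon}$ with precision $M_{\hat f}(\zeta)$.

Let $\tilde q_n$ be the law of $w$ under $q_n$. Letting $B$ grow gives $\mathbb E\,\mathrm{TV}(\tilde q_n,\nu_{\zeta,\varepsilon})\to0$. The same holds with $\zeta\sim\hat p$. Along a subsequence, $\tilde q_n\to\nu_{\zeta,\varepsilon}$ in $L^1$ for almost every $(\zeta,\varepsilon)$.

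Fix such a pair. The marginals of $\tilde q_n$ satisfy

$$
\tilde q_n(w_{\le i})\,\tilde q_n(w_{\mathrm{pa}(i)})=\tilde q_n(w_{<i})\,\tilde q_n(w_i,w_{\mathrm{pa}(i)}).
$$

Along a further subsequence they converge almost everywhere, so these identities pass to the limit (compare Lauritzen, 2024). Thus $M_{\hat f}(\zeta)$ is Markov to the mask for almost every $\zeta$, and for every $\zeta$ by continuity. ∎

**Lemma C.3.** *Suppose $\hat f_\#\hat p_u=f_\#p_u$ on a set of environments containing $0$. Then $\Psi=f^{-1}\circ\hat f$ is a diffeomorphism between dense open subsets of $\mathbb R^\ell$. For these environments, $\log(\hat p_u/\hat p_0)=\log(p_u/p_0)\circ\Psi$ on its domain.*

*Proof.* The images of $f$ and $\hat f$ have the same closure, namely the support of the common law. An embedded submanifold is open and dense in its closure. So the intersection of the images is open and dense in each. On its preimage, $\hat p_u=(p_u\circ\Psi)|\det J_\Psi|$. Dividing by the identity for $u=0$ proves the claim. ∎

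We use the following theorem of Borel (1897): *if $h_1,\dots,h_N$ are entire functions and no two differ by a constant, then $e^{h_1},\dots,e^{h_N}$ are linearly independent over $\mathbb C$.*

**Lemma C.4.** *Let $\psi$ be as in (A4), and write $\psi'(z)=(\psi_k'(z_k))_k$. Let $y\ne0$ have support $S$. Let $V(z)$ be a continuous field of subspaces of constant dimension with $V(z+ty)=V(z)$ for all real $t$. Let $\omega(\delta,\theta)$ be a real vector whose entries are rational in the $\delta_k$ and $e^{\mathrm i\theta_k}$, with denominators that do not vanish for $\delta>0$ and $\theta\in\Omega$.*

*If $\omega(\psi'(z),\psi(z))\in V(z)$ for all $z$, then $\omega(\delta,\psi(z))\in V(z)$ for all $z$ and all $\delta>0$ that agree with $\psi'(z)$ outside $S$.*

*Proof.* By continuity, it suffices to treat the dense set of $z$ for which the numbers $z_ky_k$, $k\in S$, are linearly independent over $\mathbb Q$. Along $z+ty$, the monomial $\prod_{k\in S}(\psi_k')^{m_k}e^{\mathrm in_k\psi_k}$ is a nonzero constant times $e^{h_{m,n}(t)}$, where

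$$
h_{m,n}(t)=-\tfrac12\sum_{k\in S}m_k(z_k+ty_k)^2+\mathrm i\sum_{k\in S}n_k\psi_k(z_k+ty_k).
$$

This function is entire in $t$ and additive in $(m,n)$.

Suppose it is constant for integer vectors $m,n$. Its real part on the real axis gives $\sum m_kz_ky_k=0$, so $m=0$. Differentiating then gives

$$
\sum_{k\in S} n_ky_k\beta_ke^{-(z_k+ty_k)^2/2}=0.
$$

No two exponents differ by a constant, so $n=0$ by Borel's theorem. A second application of that theorem shows that distinct monomials are linearly independent along the line.

Now take $v\perp V(z)$ and freeze the variables outside $S$ at their values at $z$. The numerator of $\langle v,\omega\rangle$ vanishes along the line, so it is the zero polynomial in the remaining variables. This proves the claim. ∎

**Lemma C.5.** *Let $M$ be positive definite and $Z$ invertible. Suppose $Z^\top\Delta M\Delta Z$ is Markov to $G$ for every positive diagonal $\Delta=\mathrm{diag}(\delta)$. Then $M$ is Markov to a DAG $H$ with $|H|\le|G|$, and $H$ is isomorphic to $G$ if $|H|=|G|$.*

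*Proof.* Let $1,\dots,\ell$ be a topological order of $G$. Starting from $Z^{(\ell)}=Z$, we construct invertible matrices $Z^{(a)}$ with columns $1,\dots,a$, keeping the original row labels. Choose a row $k_a$ such that

$$
Z^{(a)}_{k_a,a}\ne0\qquad\text{and}\qquad\big((Z^{(a)})^{-1}\big)_{a,k_a}\ne0. \tag{7}
$$

Such a row exists because the products of these two entries, summed over rows, equal $1$. Clear the rest of row $k_a$ by subtracting multiples of column $a$. Then delete that row and column to obtain $Z^{(a-1)}$.

*Counting edges.* Fix $a$. Put $R=\{k_{a+1},\dots,k_\ell\}$, and let $T$ be the span of the last $\ell-a$ columns of $Z$. The space $T$ projects isomorphically onto $\mathbb R^R$. The columns of $Z^{(a)}$, extended by zero on $R$, agree with those of $Z$ modulo $T$.

Let $U_a$ be the set of nonparents $b<a$. For $b\in U_a$, condition (5) says that $\Delta Z^{(a)}_{\cdot a}$ and $\Delta Z^{(a)}_{\cdot b}$ are $M$-orthogonal after projecting out $\Delta T$. Send $\delta_k\to\infty$ for $k\in R$. The two vectors stay fixed, while $\Delta T\to\mathbb R^R$. Therefore

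$$
\sum_{k,k'\notin R}\delta_k\delta_{k'}Z^{(a)}_{ka}Z^{(a)}_{k'b}M_{kk'\mid R}=0
$$

identically in $\delta$. The coefficient of $\delta_{k_a}^2$ gives $Z^{(a)}_{k_a,b}=0$. The coefficient of $\delta_{k_a}\delta_k$ then gives $Z^{(a)}_{kb}M_{k_a,k\mid R}=0$.

Let $W_a$ be the union of the supports of the columns $U_a$ of $Z^{(a)}$. We have shown that $k_a\notin W_a$ and that $M_{k_a,k\mid R}=0$ for $k\in W_a$. Independence of the columns gives $|W_a|\ge|U_a|$. Define $H$ by giving $k_a$ the parents $\{k_1,\dots,k_{a-1}\}\setminus W_a$. By (5), $M$ is Markov to $H$, and $|H|\le|G|$.

*Equality.* If $|H|=|G|$, then $|W_a|=|U_a|$ for every $a$. So the columns $U_a$ of $Z^{(a)}$ span $\mathbb R^{W_a}$. We claim that at each later stage $c\le a$, the remaining columns of $U_a$ span the coordinate space on the remaining rows of $W_a$. Assume this at stage $c$.

- If $c\in U_a$, the first condition in (7) gives $k_c\in W_a$. Elimination keeps these columns supported in $W_a$ and removes one column and one row.
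- If $c\notin U_a$, row $c$ of the inverse annihilates these columns, so it vanishes on the remaining rows of $W_a$. The second condition in (7) gives $k_c\notin W_a$. Elimination leaves these columns unchanged.

This proves the claim and shows that $k_c\in W_a$ exactly when $c\in U_a$. Hence $a\mapsto k_a$ is an isomorphism from $G$ to $H$. ∎

## D The Proof of Theorem 3.2

Call a tuple of masks *admissible* if some exact candidate in $\mathcal C$ has it. There are $\epsilon_0,\sigma_1>0$ such that $\sum_uR^u_\sigma(\mathsf c)\ge\epsilon_0$ whenever $\sigma<\sigma_1$ and $\mathsf c\in\mathcal C$ has inadmissible masks. Otherwise, compactness and Lemma C.2 would give an exact candidate with inadmissible masks.

Put $N=|\mathcal U|\,|H|$ and $\gamma_0=\epsilon_0/(N+1)$. Fix $\gamma\in(0,\gamma_0)$. By Lemma C.1, the true model with mask $H$ has $L<\gamma(N+\frac12)$ for small $\sigma$. Every solution then satisfies

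$$
\sum_uR_\sigma^u+\gamma\sum_u|G_u|<\gamma(N+1)<\epsilon_0 .
$$

Its masks are therefore admissible and have at most $N$ edges in total. ∎

## E The Proof of Theorem 3.3

For small $P$, the map $f$ is bi-Lipschitz and (A1) holds. So (b) follows from (a) and Theorem 3.2.

To prove (a), put $r=3\ell^2+1$. By an $r$-jet we mean a Taylor polynomial of order $r$. Keep $\ell$ components of $\Lambda$ that form a diffeomorphism on a ball $B$ around $z^\circ$ on which $\chi=1$. Denote this map again by $\Lambda$.

Suppose an exact candidate lacks an edge $b\to a$, with $b<a$, in some environment. Let $\hat\Lambda$ be its corresponding log density ratios. By Lemma C.3, near some rational point $z^*\in B$,

$$
f=\hat f\circ\hat\Lambda^{-1}\circ\Lambda, \tag{8}
$$

where the inverse is local. Translate the candidate's coordinates so that $z^*$ corresponds to $0$.

**Step I: The jets of $\hat\Lambda$.** Each component of $\hat\Lambda$ is a polynomial of degree at most two in $\hat z_\ell$. Consider the $r$-jets with this property that have value $\Lambda(z^*)$ and invertible derivative. They form a manifold of dimension at most

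$$
D_1=3\ell\binom{r+\ell-1}{\ell-1}.
$$

**Step II: The jets of $\hat f$.** Let $v$ be the component of $\partial_a\hat f$ orthogonal to $\partial_{a+1}\hat f,\dots,\partial_\ell\hat f$. It is nonzero, and (5) gives $\langle\partial_b\hat f,v\rangle=0$. Choose $s$ with $v_s(0)\ne0$. Near $0$,

$$
\partial_b\hat f_s=-\sum_{t\ne s}\frac{v_t}{v_s}\,\partial_b\hat f_t .
$$

The right side is a smooth function of the first derivatives other than $\partial_b\hat f_s$.

Apply $\partial^\alpha$ with $|\alpha|\le r-1$. Every derivative of $\hat f_s$ on the right has order at most $\alpha_b$ in $\hat z_b$. By induction on $\alpha_b$, all the coefficients $\partial^\alpha\partial_b\hat f_s(0)$ are smooth functions of the remaining coefficients of the $r$-jet. These functions depend only on $(a,b,s)$. So the jet of $\hat f$ lies in one of finitely many fixed submanifolds of codimension

$$
D_2=\binom{r+\ell-1}{\ell}=\frac r\ell\binom{r+\ell-1}{\ell-1}>D_1 .
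$$

**Step III: The jets of $f$.** By (8), the $r$-jet of $f$ at $z^*$ is a smooth function of the two jets above. It therefore lies in a finite union of smooth images of manifolds of dimension smaller than that of the jet space. This union is a null set that depends only on $z^*$ and $\Lambda$.

The map from $P$ to the $r$-jet of $f$ at $z^*$ is an affine bijection. So the exceptional $P$ form a null set for each $z^*$. There are countably many rational points, which proves (a). ∎

## F The Proof of Theorem 3.5 and Corollary 3.6

**Step I: All exact fits.** This step adapts the quadratic-statistic argument of Sorrenson et al. (2020). It also uses the constant second derivative of the log density in a leaf variable, as in Rolland et al. (2022).

For $|v|\le1$ and $\xi=\langle v,z\rangle$,

$$
\log\frac{\mathcal N(z;\mu v,I+\tau vv^\top)}{\mathcal N(z;0,I)}=\frac{\mu\xi+\tau\xi^2/2}{1+\tau|v|^2}+\text{constant}. \tag{9}
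$$

Two independent pairs $(\mu,\tau)$ therefore express both $\xi$ and $\xi^2$ as affine combinations of log density ratios.

Apply this with $v=e_k$. By Lemma C.3, each coordinate of $\Psi=f^{-1}\circ\hat f$ is an affine combination of the candidate's log density ratios. Hence $\Psi$ extends smoothly to $\mathbb R^\ell$. By continuity, $\hat f=f\circ\Psi$ everywhere. So $\Psi$ is an injective local diffeomorphism that carries $\hat p_u$ to $p_u$ in the environments of (A3).

Change coordinates from $\hat z$ to the candidate's standardized noise $\hat n$ in environment $0$. Every prior remains a Gaussian additive noise model in the same order, and the prior of environment $0$ becomes $\mathcal N(0,I)$. We prove the following by induction on $j$.

> Let $v_1,\dots,v_\ell$ span a $j$-dimensional Euclidean space, with $|v_k|\le1$. Let $\Psi$ be an injective local diffeomorphism from $\mathbb R^j$ into this space that preserves the standard Gaussian law. Suppose that, for each $k$ and both of its pairs $(\mu,\tau)$, the law $\mathcal N(\mu v_k,I+\tau v_kv_k^\top)$ is the image of a Gaussian additive noise model in the order $1,\dots,j$. Then $\Psi$ is a linear isometry.

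The case $j=0$ is trivial. By (9), both $\langle v_k,\Psi\rangle$ and its square have constant second derivative in $\hat n_j$. So $\langle v_k,\Psi\rangle$ is affine in $\hat n_j$, and its squared slope is constant. By continuity the slope is constant. Thus, for a fixed $y\ne0$,

$$
\Psi(\hat n)=\Psi'(\hat n_{<j})+\big(\hat n_j+b(\hat n_{<j})\big)y,\qquad\Psi'\perp y .
$$

The map $\Psi'$ is a local diffeomorphism. It is injective, since otherwise two distinct lines would have the same image under $\Psi$.

Under the standard Gaussian law, the component of $\Psi$ along $y/|y|$ is standard normal given $\Psi'$, and hence given $\hat n_{<j}$. This forces $|y|=1$ and $b=0$. The induction hypothesis applies to $\Psi'$ and the projections of the $v_k$ onto $y^\perp$. The claim follows.

Returning to $\hat z$, there are an orthonormal basis $o_1,\dots,o_\ell$, constants $s_i>0$, and smooth functions $h_i$ with

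$$
\hat z_i=s_i\langle o_i,z\rangle+h_i\big(\langle o_1,z\rangle,\dots,\langle o_{i-1},z\rangle\big). \tag{10}
$$

**Step II: Freeing the diagonal factors.** Let $M(\theta)$ be the trigonometric matrix in (A4), and let $Z=\partial z/\partial\hat z$, viewed as a function of $z$. Positive scalar factors do not affect (5). So exactness in $u$ says that

$$
Z(z)^\top\Delta M(\psi(z))\Delta Z(z)\ \text{ is Markov to }G_u \tag{11}
$$

for $\Delta=\mathrm{diag}(\psi'(z))$. We show that (11) holds for every positive diagonal $\Delta$.

Put $N_j=\mathrm{span}(o_1,\dots,o_j)$. Fix a node $i$, and let

$$
E(z)=\mathrm{span}\{\nabla\hat z_m(z):m\in\mathrm{pa}(i)\cup\{i\}\}.
$$

By (10), $E$ is constant along every direction in $N_{i-1}^\perp$. Moreover, $E\cap N_j$ is spanned by the listed gradients with $m\le j$. It is therefore constant along $o_j$.

For positive definite $K$, let $y(K)$ be the unique vector in $o_i+N_i^\perp$ with $Ky(K)\in N_i$. The last $\ell-i$ columns of $Z$ span $N_i^\perp$. Up to a nonzero scalar, $y(K)$ is the $K$-orthogonal residual of column $i$ against them. The rows of $Z^{-1}$ are the gradients $\nabla\hat z_m$. Hence condition (5) at node $i$, for $Z^\top KZ$, is equivalent to $Ky(K)\in E(z)$.

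Let $S$ be the union of the supports of the vectors in $N_{i-1}^\perp$. For $K=\Delta M(\theta)\Delta$, the vector $y(K)$ is supported in $S$ and depends only on $(\delta_S,\theta)$. It is unchanged when $\delta_S$ is multiplied by a positive scalar. Thus

$$
Ky(K)=\sum_k\delta_k\,c_k(\delta_S,\theta)\,e_k,\qquad c=M(\theta)\Delta\,y(K),
$$

where $c$ is homogeneous of degree one in $\delta_S$. These expressions are rational as required by Lemma C.4, with denominator the determinant of $K$ restricted to $N_i^\perp$.

Apply Lemma C.4 to $E$ and a direction in $N_{i-1}^\perp$ with support $S$. This allows $\delta_S$ to be arbitrary. Scaling $\delta_S$ separates the terms of degree two from those of degree one. For all $z$ and all $\delta_S>0$, we obtain

$$
\sum_{k\in S}\delta_kc_ke_k\in E(z),\qquad\sum_{k\notin S}\psi_k'(z_k)c_ke_k\in E(z), \tag{12}
$$

with $c_k=c_k(\delta_S,\psi(z))$.

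Now fix $\delta_S$. Let $D$ be the set of $k\notin S$ for which $c_ke_k\notin E(z)$ at some $z$. Suppose $D$ is nonempty. Let $j$ be the least index such that $N_j$ contains $e_k$ for all $k\in D$. Removing the other terms from the second sum in (12) gives

$$
\sum_{k\in D}\psi_k'(z_k)c_ke_k\in E(z)\cap N_j\qquad\text{for all }z .
$$

By minimality of $j$, some $k\in D$ lies in the support of $o_j$. Lemma C.4, applied to $E\cap N_j$ and the direction $o_j$, lets us vary the factor $\psi_k'(z_k)$ alone. So $c_ke_k\in E(z)$ for all $z$, a contradiction.

Thus $D$ is empty. Together with the first relation in (12), this gives $Ky(K)\in E(z)$ for every $\delta>0$. Since $i$ was arbitrary, (11) holds for every $\Delta$.

**Step III: Reduction to a permutation.** Choose $\theta^*\in\Omega$ at which every minor of $M$ that is not identically zero is nonzero. Such a point exists by analyticity. Apply Lemma C.5 at $z=\psi^{-1}(\theta^*)$. It gives a DAG $H$ to which $M(\theta^*)$ is Markov, with $|H|\le|G_u|$.

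By the choice of $\theta^*$, every $M(\theta)$ is Markov to $H$. So $H$ is a Gram graph of $f$, and

$$
e(f)\le|H|\le|G_u|.
$$

If $|G_u|=e(f)$, then $H$ is sparsest and Lemma C.5 gives $G_u\cong H$. This proves (a).

For (b), first note that (A1) holds. Indeed, whenever $p_u(z)\le Ce^{-c|z|^2}$, the density $\rho$ of $\psi(z)$ satisfies

$$
\int\rho^{1+\kappa}=\int p_u^{1+\kappa}\prod_k(\psi_k')^{-\kappa}<\infty \tag{13}
$$

for small $\kappa$. By Theorem 3.2 and (a), every mask of a solution has at least $e(f)$ edges, and the total is at most $|\mathcal U|\,e(f)$. Equality therefore holds in every environment, and (a) completes the proof. ∎

**Proof of Corollary 3.6.** For almost every choice of edge weights, a linear Gaussian model on $H$ is faithful to $H$: its conditional independences are exactly the d-separations of $H$ (Spirtes et al., 2000). Choose a faithful model with weight matrix $W$ near zero and diagonal noise covariance $\Sigma$ near $I$. Put $F(\theta)=\Sigma^{-1/2}(I-W)\theta$. Then (A4) holds, and $M_F$ is the precision matrix of this model.

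The DAG $H$ is a Gram graph. Every d-separation in any Gram graph $H'$ also holds in $H$, by faithfulness. Hence $H'$ contains every adjacency of $H$, and a sparsest $H'$ has exactly these adjacencies.

For an unshielded triple $a-c-b$, take a set separating $a$ and $b$ in $H'$. It also separates them in $H$. In either graph, $c$ is a collider exactly when it is outside this set. So the graphs have the same adjacencies and unshielded colliders. This characterizes Markov equivalence (Verma & Pearl, 1990). ∎

## G The Proof of Theorem 3.8

The keypoints determine each bone's direction smoothly. So $F$ is an immersion on $\mathbb R^\ell$, and it is injective on the closed box $\overline\Omega$. It is therefore bi-Lipschitz there. By (4), $M=M_F$ is a matrix of trigonometric polynomials. This verifies (A4).

**Step I: The ancestor graph is a Gram graph.** This is Featherstone's factorization, and we include the short argument. Order ancestors before descendants. Column $a$ of $J_F$ is supported on the keypoints of the subtree rooted at $a$. So is its residual against the columns of its descendants. This residual is thus orthogonal to the column of every bone incomparable with $a$. Every later bone is a descendant of $a$ or is incomparable with it, and every earlier nonparent is incomparable with it. This gives (5).

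**Step II: No cancellation.** Let $S$ contain distinct bones $a$ and $b$. We claim that $(M_{SS}^{-1})_{ab}$ is not identically zero on $\Omega$ in either of these cases:

1. The bones $a$ and $b$ are comparable.
2. They are incomparable and have a common ancestor $c\in S$.

By analyticity, we may test the claim anywhere in $\mathbb R^\ell$. Set $\theta_k=0$ outside $S$. For $g\in S$, use the absolute angle $\phi_g=\sum_{j\preceq g}\theta_j$ as a coordinate. Then $\theta_g=\phi_g-\phi_{g'}$, where $g'$ is the nearest strict ancestor of $g$ in $S$. Terms involving a nonexistent $g'$ are omitted.

Each keypoint has the form

$$
x_k=\text{constant}+\sum_{g\in S}\rho_{kg}e^{\mathrm i\phi_g},
$$

where $\rho_{kg}>0$ if $g\preceq k$ and $\rho_{kg}=0$ otherwise. The Gram matrix in these coordinates is

$$
\tilde M_{gh}=w_{gh}\cos(\phi_g-\phi_h),\qquad w_{gh}=\sum_k\rho_{kg}\rho_{kh}.
$$

The weight $w_{gh}$ is positive for comparable bones and zero otherwise. With $C=\tilde M^{-1}$,

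$$
(M_{SS}^{-1})_{ab}=C_{ab}-C_{a'b}-C_{ab'}+C_{a'b'}. \tag{14}
$$

For $\eta\in\{\pm1\}^S$, add $\pi$ to $\phi_g$ whenever $\eta_g=-1$. This multiplies $C_{gh}$ by $\eta_g\eta_h$. Multiply (14) at the shifted pose by $\eta_a\eta_b$ and average over $\eta$. Only $C_{ab}$ survives, because none of the other three index pairs equals $\{a,b\}$. So if (14) vanishes identically, then so does $C_{ab}$.

Set $\phi_g=0$ on $\{a,b\}$ in case 1, or on $\{a,b,c\}$ in case 2. Set all other $\phi_g$ to $\pi/2$. These two or three indices then form a diagonal block of $\tilde M$. Inverting the block shows that $C_{ab}$ is a nonzero multiple of $w_{ab}$ in case 1, and of $w_{ac}w_{bc}$ in case 2. Both are nonzero, which proves the claim.

**Step III: The sparsest graphs.** Let $H$ be a Gram graph, and let $a,b$ be nonadjacent in $H$. Let $S$ consist of $a$, $b$, and all nodes after both in a topological order of $H$. By (5), $(M_{SS}^{-1})_{ab}\equiv0$. Case 1 shows that $a$ and $b$ are incomparable. With Step I, it follows that the sparsest Gram graphs have exactly the adjacencies of the ancestor graph.

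Suppose such a graph has an unshielded collider $a\to c\leftarrow b$. Then $c$ is comparable with two incomparable bones, so it is their common ancestor. It also belongs to $S$, which contradicts case 2. The ancestor graph has no unshielded colliders either, so the two graphs are Markov equivalent.

Conversely, any DAG Markov equivalent to the ancestor graph is a Gram graph with the same number of edges. The statement about solutions follows from Theorem 3.5(b). ∎

## H The Proof of Corollary 3.11

Let $\mathcal U_0$ be the set of environments in (A3). A candidate whose masks are isomorphic to the causal graphs has $G_0$ empty. Since $e(f)\ge1$, Theorem 3.5(a) shows that no candidate with $G_0$ empty is exact throughout $\mathcal U_0$.

By compactness and Lemma C.2, there is $\epsilon>0$ such that

$$
\sum_{u\in\mathcal U_0}R_\sigma^u(\mathsf c)\ge2\epsilon
$$

for all such candidates in the class and all small $\sigma$. The distributions in $\mathcal U_0$ do not involve $\lambda$, so neither does $\epsilon$.

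Bounded mechanisms give Gaussian tails, so (A1) holds by (13). Lemma C.1 yields

$$
\limsup_{\sigma\to0}\sum_uR^u_\sigma(\mathsf c^*)\le\sum_{u\notin\mathcal U_0}D_{\rm KL}\big(p_u\,\|\,\mathcal N(0,I)\big)\le\frac{\lambda^2}{2}\sum_{u\notin\mathcal U_0}\sum_i\|g_i^u\|_\infty^2 .
$$

For small $\lambda$ this is less than $\epsilon$. Finally, $\mathsf c^*$ has $|\mathcal U|\,e(f)$ edges, which is no more than $\mathsf c$ has. Hence, for small $\sigma$, we have $L(\mathsf c)-L(\mathsf c^*)\ge\epsilon$ for every $\gamma\ge0$. ∎
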